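# What a Pilot Can Reveal about a Finely Stratified Experiment with Imperfect Compliance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how accurately a pilot with $m$ participants can forecast the asymptotic variance of the local average treatment effect (LATE) estimator in a later experiment with $K$ strata. Bugni and Gao (2023) show that, for fixed $K$, a pilot consistently estimates both this variance and the treatment propensities that minimize it. We determine how far such forecasts extend as the strata become finer. We assume equally likely strata, bounded outcomes, and a complier share that is at most $c$ in every stratum and at least $c/2$ overall.

We obtain the minimax forecast error, up to universal constants, for all $m$, $c$ and $K\ge3$. The lower bounds allow any assignment rule in the pilot, including response-adaptive ones. For fixed $c$ and growing $K$, the variance of the balanced design can be forecast consistently if and only if $m/\sqrt K\to\infty$. The variance under optimal propensities can be forecast consistently if and only if $m\ge K^{1-o(1)}$. For the latter we also find the exact asymptotic minimax error when the LATE is zero, the complier share is constant, and $K^{1-o(1)}\le m=o(K\log K)$. It involves Bernstein's constant and changes form at 50% compliance. Finally, a small fixed gain from optimizing the propensities can be detected if and only if $m/K^{3/4}\to\infty$, whereas a pilot with $m=o(K)$ realizes a vanishing part of that gain in the worst case.

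KEYWORDS: Covariate-adaptive randomization, imperfect compliance, pilot study, Neyman allocation, minimax lower bound.

JEL classification codes: C13, C14, C90

## 1 Introduction

This paper concerns a researcher who plans a stratified randomized controlled trial (RCT) with imperfect compliance and has data from a pilot. Bugni and Gao (2023), henceforth BG, give three results that guide this researcher. At a constant propensity and with full balance within strata, refining the strata never raises the asymptotic variance of the LATE estimator (their Theorem 6.1). The pilot consistently estimates the variance that finer strata would deliver (Theorem 6.2). It also consistently estimates the optimal stratum-specific propensities (Theorem 6.3).

The first result recommends ever finer strata, while the other two hold the strata fixed as the pilot grows. Since the main RCT is larger than the pilot, it can support strata in which the pilot has few observations or none. We ask what the pilot can still say about such a design.

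Let $V^{\rm bal}$ be the asymptotic variance when every stratum has propensity $1/2$. Let $V^{\rm opt}$ be the variance under the optimal propensities, and let $G=V^{\rm bal}-V^{\rm opt}$ be the gain from optimizing. Suppose that the $K$ strata are equally likely, outcomes lie in $[-1,1]$, and the complier share is at most $c$ in each stratum and at least $c/2$ overall. Our main result is that the minimax mean absolute error for $V^{\rm opt}$ from a pilot of size $m$ is, up to universal constants,

$$
\frac1{c^2}\min\Big\{1,\ \frac1{c\sqrt m}+\frac{\sqrt K}{m}+\min\{c,\sqrt c\,\rho\}\Big\},
\qquad
\rho\equiv\begin{cases}\sqrt{\dfrac{K}{m\log K}}&\text{if } m\ge K\log K,\\[3mm] \dfrac{\log(eK\log K/m)}{\log K}&\text{if } m<K\log K.\end{cases}
\tag{1.1}
$$

The error for $V^{\rm bal}$ is the same without the last term. For fixed $c$ and $K\to\infty$, our results separate four tasks that BG's fixed-$K$ analysis does not distinguish.

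| Task, uniformly over the model | Pilot size | Theorem |
|---|---|---|
| Forecast $V^{\rm bal}$ | possible iff $m/K^{1/2}\to\infty$ | 3.1 |
| Detect a small fixed gain $G$ | possible iff $m/K^{3/4}\to\infty$ | 5.1 |
| Forecast $V^{\rm opt}$ | possible iff $m\ge K^{1-o(1)}$ | 4.1 |
| Realize a fixed fraction of $G$ | impossible if $m=o(K)$ | 5.2 |

Work on pilot-based design mainly studies the quality of the design that the pilot selects. Hahn, Hirano and Karlan (2011) and Tabord-Meehan (2023) treat large pilots, and Oprescu, Cho and Kallus (2025) treat adaptive designs with noncompliance. Cai and Rafi (2024) show that small pilots can make the Neyman allocation harmful. Carpentier and Munos (2012) and Yamin (2026) obtain minimax regret rates for learned allocations. Our target is instead the value of the oracle design, which can be estimated even when that design cannot be learned. We are not aware of earlier minimax results for this target, even under perfect compliance.

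The closest mathematical work is on nonsmooth functionals. The method of pairing polynomial approximation with moment-matching priors is due to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011). The latter obtain an exact risk involving Bernstein's constant for the average absolute value of bounded normal means. Jiao et al. (2015), Wu and Yang (2016), and Han, Jiao and Weissman (2016) develop the method for discrete distributions, and the first branch of $\rho$ is familiar from their work. Vinayak et al. (2019) study many binomial parameters with few trials each, and Zeng et al. (2024) study treatment effects with many strata. Kong and Valiant (2018) and Kong, Valiant and Brunskill (2020) show, in regression and bandit problems, that the value of an optimal rule can be easier to estimate than the rule.

Relative to these papers, the new elements are the sharp joint dependence on compliance, strata and pilot size in (1.1), and the exact constant in Theorem 4.2. Both depend on a feature of imperfect compliance: always takers and never takers contribute the same outcomes to the two arms.

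Section 2 describes the model. Sections 3 and 4 treat $V^{\rm bal}$ and $V^{\rm opt}$. Section 5 treats detection and realization of the gain, and Section 6 concludes. The proofs appear in the appendix.

## 2 Setup and notation

A participant has a stratum $S\in\{1,\dots,K\}$, potential decisions $D(0),D(1)\in\{0,1\}$, and potential outcomes $Y(0),Y(1)$, with joint distribution $Q$. Under assignment $A$ we observe $D=D(A)$ and $Y=Y(D)$. Let $C=\{D(1)>D(0)\}$ be the event that the participant is a complier. The LATE is $\beta=E[Y(1)-Y(0)\mid C]$. Throughout, $K\ge3$, $m\ge1$ and $c\in(0,1]$.

**Assumption 2.1.** The distribution $Q$ satisfies:

(a) $P(S=s)=1/K$ for all $s$;

(b) $Y(0),Y(1)\in[-1,1]$;

(c) $D(1)\ge D(0)$;

(d) $0<P(C\mid S=s)\le c$ for all $s$, and $P(C)\ge c/2$.

Let $\mathcal Q$ be the set of such distributions. Let $\mathcal Q_0\subset\mathcal Q$ consist of those with $\beta=0$ and $P(C\mid S=s)=c$ for all $s$. All of them satisfy BG's conditions on the population, so our lower bounds apply to their model. Part (a) holds, for example, when the strata are population quantile bins of a continuous baseline index.

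**Assumption 2.2.** The pilot satisfies:

(a) its $m$ participants are i.i.d. draws from $Q$;

(b) each $A_i$ is a function of $(S_1,\dots,S_m)$, of $((A_j,D_j,Y_j):j<i)$, and of an independent randomization device.

Part (b) allows every covariate-adaptive scheme based on $S$ or on coarser strata, as well as response-adaptive schemes. As in BG, the researcher does not choose the strata of the pilot participants. Our upper bounds use only the *fair-coin pilot*, in which the $A_i$ are independent fair coins.

For $b\in[-2,2]$ and $a\in\{0,1\}$, define $U_b(a)=Y(D(a))-bD(a)$. Let $\mu_a(s,b)$ and $\sigma_a(s,b)$ be its mean and standard deviation given $S=s$. We omit $b$ when $b=\beta$. By BG's Theorem 3.1, the fully saturated instrumental variable estimator with propensities $\pi_A(s)\in(0,1)$ has asymptotic variance

$$
V(\pi_A)=\frac1{P(C)^2K}\sum_{s=1}^K\Big[\frac{\sigma_1^2(s)}{\pi_A(s)}+\frac{\sigma_0^2(s)}{1-\pi_A(s)}+(\mu_1(s)-\mu_0(s))^2\Big].\tag{2.1}
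$$

To match their notation, decompose the variance of $U_\beta(a)$ according to the value of $D(a)$. This shows that $\sigma_1^2(s)$ and $\sigma_0^2(s)$ are the terms $\Pi_1(s)$ and $\Pi_2(s)$ of their Theorem 6.3. The last term in (2.1) gives their $V_H^{\rm sat}$. Our targets are

$$
V^{\rm bal}\equiv V(1/2),\qquad V^{\rm opt}\equiv\inf_{\pi_A}V(\pi_A),\qquad G\equiv V^{\rm bal}-V^{\rm opt}=\frac1{P(C)^2K}\sum_{s=1}^K(\sigma_1(s)-\sigma_0(s))^2 .
$$

For a target $\theta$ and a class $\mathcal P$, the minimax error is

$$
R(\theta;\mathcal P)\equiv\inf\ \sup_{Q\in\mathcal P}E_Q|\hat\theta-\theta(Q)|.
$$

The infimum is over all pilots satisfying Assumption 2.2 and all possibly randomized estimators, which may depend on $(K,m,c)$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants only.

## 3 Forecasting the variance of the balanced design

We begin with the constant-propensity problem of BG's Theorem 6.2, which serves as a benchmark.

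**Theorem 3.1 (Balanced design).** *Under Assumptions 2.1 and 2.2,*

$$
R(V^{\rm bal};\mathcal Q)\asymp\frac1{c^2}\min\Big\{1,\ \frac1{c\sqrt m}+\frac{\sqrt K}m\Big\}.
$$

The first term is the cost of estimating $\beta$ and $P(C)$. The second reflects the need for pairs of participants who share a stratum, and it follows from the standard collision argument (Paninski, 2008). For fixed $c$, the conclusion of BG's theorem therefore extends, with a different estimator, exactly as far as $K=o(m^2)$.

## 4 Forecasting the variance of the optimal design

### 4.1 The minimax rate

The optimized variance involves the products $\sigma_1(s)\sigma_0(s)$, which are not smooth functions of the outcome distributions.

**Theorem 4.1 (Main result).** *Under Assumptions 2.1 and 2.2, with $\rho$ as in (1.1),*

$$
R(V^{\rm opt};\mathcal Q)\asymp\frac1{c^2}\min\Big\{1,\ \frac1{c\sqrt m}+\frac{\sqrt K}m+\min\{c,\sqrt c\,\rho\}\Big\}.
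$$

We make three comments. First, fix $c$ and let $K\to\infty$. The error then vanishes if and only if $\liminf\log m/\log K\ge1$. Thus a pilot of size $K^{0.99}$ forecasts $V^{\rm bal}$ at the rate $m^{-1/2}$, yet it admits no uniformly consistent forecast of $V^{\rm opt}$. A pilot of size $K/\log K$ does admit one, although it misses almost every stratum.

Second, $P(C)^2G$ is at most of order $c$, but the corresponding error term is $\sqrt c\,\rho$ rather than $c\rho$. Relative to its largest possible value, the gain becomes harder to estimate as compliance falls. The least favorable distributions exploit this by varying the outcome variance of the never takers along with that of the untreated compliers. This part of the lower bound holds even if the pilot reveals every participant's type and both potential outcomes.

Third, when $c\le\rho^2$ the error is at least of the order of the largest possible gain. Reporting the forecast of $V^{\rm bal}$ is then rate-optimal for $V^{\rm opt}$. For $m\ge K\log K$, this condition reads $mc\le K/\log K$, which is a condition on the expected number of compliers in the pilot.

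### 4.2 The exact constant

Let $E_n(f)$ be the error of best uniform approximation of $f$ on $[-1,1]$ by polynomials of degree at most $n$. Bernstein (1914) proved that $nE_n(|\cdot|)$ converges to a constant $B_*$, and $B_*=0.28016\ldots$ (Varga and Carpenter, 1985). Define

$$
\kappa(c)\equiv\begin{cases}2\sqrt{c(1-c)}&\text{if } c\le1/2,\\ 1&\text{if } c\ge1/2.\end{cases}
$$

The next result concerns $\mathcal Q_0$, the class relevant to power calculations under the null of a zero LATE. Effects within strata need not be zero.

**Theorem 4.2 (Exact minimax error).** *Under Assumptions 2.1 and 2.2, fix $c\in(0,1]$. If $K\to\infty$, $\log m/\log K\to1$ and $m=o(K\log K)$, then*

$$
R(V^{\rm opt};\mathcal Q_0)=(1+o(1))\,\frac{2B_*\,\kappa(c)}{c^2}\cdot\frac{\log(K\log K/m)}{\log K}.
$$

Each factor has an interpretation. The reciprocal of the last ratio is, to first order, the number of participants in the best-populated strata of the pilot. The factor $\kappa(c)$ is the largest standard deviation that one arm can have when the other arm has none. Once half of the population complies, the outcomes shared by the two arms no longer restrict it.

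The error responds very slowly to the pilot size. Cutting the pilot from $m=K$ to $m=K/\log K$ only doubles it asymptotically.

## 5 Detecting and realizing the gain

A researcher may only want to know whether the balanced design can be improved. Consider testing $G=0$ against $G\ge\varepsilon$ within $\mathcal Q$. Let $e(\varepsilon)$ be the infimum, over pilots and tests, of the sum of the two worst-case error probabilities.

**Theorem 5.1 (Detection).** *Under Assumptions 2.1 and 2.2, fix $c\in(0,1]$ and $\varepsilon\in(0,c/6]$, and let $K\to\infty$. Then $e(\varepsilon)\to0$ if and only if $m/K^{3/4}\to\infty$. If $m/K^{3/4}\to0$, then $e(\varepsilon)\to1$.*

The exponent arises because comparing two variances takes four participants from one stratum. Fourfold coincidences play a similar role in conditional independence testing (Canonne et al., 2018). The same construction shows that knowing the gain does not let the researcher obtain it.

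**Theorem 5.2 (Realization).** *Under Assumptions 2.1 and 2.2, for any pilot and any propensities $\hat\pi_A$ computed from it, there is $Q\in\mathcal Q_0$ with $G\ge c/6$ and*

$$E_Q[V(\hat\pi_A)]\ge V^{\rm bal}-2m/K.$$

## 6 Conclusions

With equally likely strata, bounded outcomes and fixed compliance, BG's pilot forecast for the balanced design extends to $K=o(m^2)$ strata. For the design with optimal propensities it extends to $K\le m^{1+o(1)}$ strata. No assignment rule in the pilot moves either limit.

The lower bounds carry over to any larger model. The upper bounds use the known, equal stratum shares, and we make no claim about them when the shares are unknown. Our estimators are built to show that the bounds are attained and are not tuned for small samples.

## Appendix

### A.1 Additional notation

Write $\operatorname{avg}$ for $K^{-1}\sum_s$. A *sign* is a random variable with values in $\{-1,1\}$, and TV denotes total variation distance. Set

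$$
\ell=\log K,\qquad\lambda=m/K,\qquad M_0=\min\{1,\ell/\lambda\},\qquad t=1+\log\max\{1,\ell/\lambda\}.
$$

Then

$$
\rho=\sqrt{M_0}\;t/\ell,\qquad \lambda M_0=e^{1-t}\ell,\qquad 1\le t\le2\ell.\tag{A-1}
$$

With all moments evaluated at $(s,b)$, define

$$
\Psi_1(b)=\operatorname{avg}[2\sigma_1^2+2\sigma_0^2+(\mu_1-\mu_0)^2],\quad\Psi_2(b)=\operatorname{avg}(\sigma_1-\sigma_0)^2,\quad\Psi_3(b)=\operatorname{avg}(\sigma_1^2-\sigma_0^2)^2.
$$

Thus $V^{\rm bal}=\Psi_1(\beta)/P(C)^2$ and $G=\Psi_2(\beta)/P(C)^2$.

The variables $U_b(0)$ and $U_b(1)$ lie in a common interval of length 4, and $\mu_a$ and $\sigma_a$ are 1-Lipschitz in $b$. Hence each $\Psi_j$ is bounded and Lipschitz on $[-2,2]$, with universal constants. In particular, the estimator zero has error $\lesssim c^{-2}$ for each target. Since $U_b(1)=U_b(0)$ outside $C$, we also have

$$
|\sigma_1(s,b)-\sigma_0(s,b)|\le4\sqrt c.\tag{A-2}
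$$

The lower bounds use finitely supported outcomes and two consequences of Assumption 2.2.

* **(F1)** The probability of a realization of the pilot data is a factor that does not depend on $Q$, multiplied by $\prod_iQ(D(a_i)=d_i,\,Y(d_i)=y_i\mid S=s_i)$.
* **(F2)** The pilot data are a randomized function, not depending on $Q$, of the *full data*, meaning the strata, types and potential outcomes of the $m$ participants.

### A.2 Auxiliary results

We use three classical facts. See DeVore and Lorentz (1993) for the first, and Cai and Low (2011) for the duality argument behind the third.

* **(P1) Jackson's theorem.** If the $(r-1)$th derivative of $f$ is $\Lambda$-Lipschitz on $[-1,1]$ and $n\ge r$, then $E_n(f)\le C_r\Lambda n^{-r}$. An even function has an even best approximation.
* **(P2)** If a polynomial of degree $n$ is bounded by one on $[0,1]$, the absolute values of its coefficients sum to at most $3\cdot6^n$. Indeed, its coefficients in the Chebyshev basis $T_j(2y-1)$ are bounded by 2, and the absolute coefficients of $T_j(2y-1)$ sum to $T_j(3)\le6^j$.
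* **(P3)** For continuous $f$, there are probability measures $\nu_\pm$ on $[-1,1]$ with equal moments up to order $n$ and $\int f\,d\nu_+-\int f\,d\nu_-=2E_n(f)$.

**Lemma A.1 (Two priors).** *Suppose that two priors on $\mathcal P$ satisfy $E_\pm|\theta(Q)-e_\pm|\le\eta$ for some numbers $e_\pm$. Suppose also that, for every pilot, the two marginal distributions of the data have $\mathrm{TV}\le\delta$. Then*

$$R(\theta;\mathcal P)\ge(1-\delta)|e_+-e_-|/2-\eta.$$

*Proof.* Integrate $|\hat\theta-e_+|+|\hat\theta-e_-|\ge|e_+-e_-|$ against the minimum of the two marginal distributions. This gives $E_+|\hat\theta-e_+|+E_-|\hat\theta-e_-|\ge(1-\delta)|e_+-e_-|$. Each term on the left is at most the maximal risk plus $\eta$. ∎

**Lemma A.2 (Estimating $\beta$ and $P(C)$).** *Let $m\ge4$. The first $\lfloor m/2\rfloor$ participants of a fair-coin pilot yield estimators $\hat\beta\in[-2,2]$ and $\hat c\in[c/2,c]$ with $E|\hat\beta-\beta|\lesssim1/(c\sqrt m)$. If $\hat\Psi_j(b)$ uses only the other participants and $E|\hat\Psi_j(b)-\Psi_j(b)|\le\eta$ for every $b$, then*

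$$
E\Big|\frac{\hat\Psi_j(\hat\beta)}{\hat c^2}-\frac{\Psi_j(\beta)}{P(C)^2}\Big|\lesssim\frac1{c^2}\Big(\eta+\frac1{c\sqrt m}\Big).
$$

*Proof.* The sample means of $2(2A-1)Y$ and $2(2A-1)D$ are unbiased for $\beta P(C)$ and $P(C)$, with variances $\lesssim1/m$. Call the first $\hat N$, and let $\hat c$ be the projection of the second onto $[c/2,c]$. Let $\hat\beta$ be the projection of $\hat N/\hat c$ onto $[-2,2]$. Then

$$
|\hat\beta-\beta|\le\frac2c\big(|\hat N-\beta P(C)|+2|\hat c-P(C)|\big),\qquad|\hat c^{-2}-P(C)^{-2}|\le\frac{16}{c^3}|\hat c-P(C)|.
$$

The result follows by conditioning on the first subsample, since $\Psi_j$ is bounded and Lipschitz. ∎

**Lemma A.3 (A standard deviation estimator with small bias).** *Let $k,L\ge1$ be integers. Take $2kL$ i.i.d. draws from any distribution on an interval of length 4, with standard deviation $\sigma$. There is a randomized statistic $\hat\sigma$ such that*

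$$
|E\hat\sigma-\sigma|\lesssim\frac1{L\sqrt k},\qquad E(\hat\sigma-\sigma)^2\lesssim\frac{36^L}k.
$$

*Proof.* Pair the draws. For each pair $(U,U')$, run a Bernoulli trial with success probability $(U-U')^2/16$. This gives $kL$ independent trials with success probability $x=\sigma^2/8$, so it suffices to estimate $\sqrt x$. Let $\hat x$ be the success frequency. Write

$$
\sqrt x=\varphi(x)-k^{-1/2}r(x),\qquad r(x)\equiv\tfrac12(1-\sqrt{kx})_+^2 .
$$

Here $\varphi(x)=\sqrt x$ for $x\ge1/k$, and $\varphi$ is the tangent line $(1+kx)/(2\sqrt k)$ for $x\le1/k$.

*Step 1: the smooth part.* The function $|\varphi''|$ is bounded by $k^{3/2}/4$, and also pointwise by the absolute second derivative of the square root. Hence

$$
|\varphi(\hat x)-\varphi(x)-\varphi'(x)(\hat x-x)|\le\frac{(\hat x-x)^2}{2\max\{x,1/k\}^{3/2}}.
$$

Since $E(\hat x-x)^2\le x/(kL)$, the bias of $\varphi(\hat x)$ is at most $1/(2L\sqrt k)$. Moreover,

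$$E(\varphi(\hat x)-\varphi(x))^2\le E(\sqrt{\hat x}-\sqrt x)^2\le1/(kL).$$

*Step 2: the remainder.* Split the trials into $L$ blocks of size $k$, and let $I_j$ indicate that block $j$ contains a success. The $I_j$ are independent with mean $y=1-(1-x)^k$. Define $h$ on $[0,1]$ by $h(\sqrt y)=r(x)$.

For $x\le1/k$ we have $y\le kx$ and $dy/dx\ge k/e$, so $d\sqrt{kx}/d\sqrt y\le e$. For larger $x$ we have $r(x)=0$. Thus $h$ is $e$-Lipschitz. Applying (P1) to $h(|\cdot|)$ with degree $2L$ gives coefficients $a_j$ such that

$$\Big|r(x)-\sum_{j=0}^La_jy^j\Big|\lesssim1/L\quad\text{for all }x\in[0,1].$$

By (P2), $\sum_j|a_j|\lesssim6^L$. Since $E[I_1\cdots I_j]=y^j$, the statistic

$$
\hat\sigma=\sqrt8\Big(\varphi(\hat x)-k^{-1/2}\sum_{j=0}^La_jI_1\cdots I_j\Big)
$$

has both properties. ∎

**Lemma A.4 (Averaging over well-populated strata).** *Consider a fair-coin pilot and integers $j_1,j_0\ge0$ with $1\le j\equiv j_1+j_0\le m$. Let $\mathcal E_s$ be the event that stratum $s$ has at least $j_a$ participants in arm $a$ for $a=0,1$, and let $q=P(\mathcal E_s)$. On $\mathcal E_s$, let $W_s$ be a statistic of the first $j_a$ observations in each arm of stratum $s$, possibly with independent randomization. Suppose that it has mean $w_s\ge0$ and variance $v_s$. Then:*

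*(a) $\hat W=(Kq)^{-1}\sum_s1[\mathcal E_s]W_s$ has mean $\operatorname{avg}w_s$ and variance at most $(Kq)^{-1}\max_s\{v_s+(1-q)w_s^2\}$.*

*(b) $q\ge(\min\{1,\lambda/j\}/8)^j$.*

*(c) If $j_1,j_0\le\lambda/4$, then $1-q\le2e^{-\lambda/16}$.*

*Proof.* Given all strata and assignments, the $W_s$ are independent with the stated moments. This gives the mean. For the variance,

$$
(Kq)^2\operatorname{Var}\hat W\overset{(1)}=q\sum_sv_s+\operatorname{Var}\Big(\sum_s1[\mathcal E_s]w_s\Big)\overset{(2)}\le q\sum_sv_s+q(1-q)\sum_sw_s^2.
$$

Here (1) is the law of total variance. For (2), multinomial counts are negatively associated (Joag-Dev and Proschan, 1983): nondecreasing functions of disjoint sets of counts have nonpositive covariance. The indicators $1[\mathcal E_s]$ are such functions, and $w_s\ge0$.

For (b), form $j$ disjoint groups of $\lfloor m/j\rfloor\ge m/(2j)$ participants. Designate arm 1 of stratum $s$ for $j_1$ groups and arm 0 for the others. Independently, each group has a member in its designated cell with probability at least $1-e^{-\lambda/(4j)}\ge\min\{1,\lambda/j\}/8$.

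Part (c) is Chernoff's bound for two binomial counts with mean $\lambda/2$. ∎

**Lemma A.5 (Explicit priors).** *Let $F(x)=(\sqrt{c+(1-c)x}-\sqrt x)^2$. Let $n\ge4$ be an integer, and let $0<M\le\min\{1,cn^2/16\}$. There are two distributions on $[0,M]$ with equal moments up to order $n$ such that*

$$E_+F-E_-F\ge\frac{\sqrt{cM}}{100\,n}.$$

*Moreover, $F$ varies by at most $2\sqrt{cM}$ on $[0,M]$.*

*Proof.* Let $\psi(u)=\sqrt{c+(1-c)u^2}-u$. On $[0,1]$ it is convex, with $0\le\psi\le\sqrt c$ and $-1\le\psi'\le0$. Since $F(u^2)=\psi(u)^2$, the last claim follows.

Let $g(\omega)=\psi(\sqrt M\sin(\omega/2))^2$ on $[0,\pi]$. This is a convex nonincreasing function of a concave function, so it is convex. It is also smooth, with $g'(\pi)=0$.

Let $\alpha_j=1-|j|/n$ and consider the Fejér kernel

$$
\Phi(\omega)=\sum_{|j|<n}\alpha_je^{ij\omega}=\frac{\sin^2(n\omega/2)}{n\sin^2(\omega/2)}.
$$

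Draw $\omega$ from the density $\pi^{-1}\Phi(\omega)(1\pm\cos2n\omega)$ on $[0,\pi]$, and set $x=M\sin^2(\omega/2)=M(1-\cos\omega)/2$. The function

$$\Phi(\omega)\cos2n\omega=\sum_{|j|<n}\alpha_j\cos((2n+j)\omega)$$

has only frequencies above $n$. Hence both densities integrate to one, and the moments of $x$ agree up to order $n$.

Define $\omega_0$ by $\sin(\omega_0/2)=2/n$. Then

$$
\begin{aligned}
E_+F-E_-F&\overset{(1)}=\frac2\pi\sum_{|j|<n}\frac{\alpha_j}{(2n+j)^2}\int_0^\pi g''(\omega)\big[1-\cos((2n+j)\omega)\big]\,d\omega\\
&\overset{(2)}\ge\frac2{9\pi n^2}\int_0^\pi g''(\omega)\big[n-\Phi(\omega)\cos2n\omega\big]\,d\omega\ \overset{(3)}\ge\ \frac{|g'(\omega_0)|}{6\pi n}.
\end{aligned}
$$

Here (1) follows from two integrations by parts, and (2) from $g''\ge0$ and $\sum_j\alpha_j=n$. Step (3) uses $\Phi\le n$ everywhere and $\Phi\le n/4$ on $[\omega_0,\pi]$.

At $u_0=2\sqrt M/n\le\sqrt c/2$ we have $\psi(u_0)\ge\sqrt c/2$ and $|\psi'(u_0)|\ge1/2$. Also $\cos(\omega_0/2)\ge\sqrt3/2$. Therefore $|g'(\omega_0)|\ge\sqrt{3cM}/8$, which gives the bound. ∎

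### A.3 Proofs of results related to Section 3

**Proof of Theorem 3.1.**

*Step 1: upper bound.* In a fair-coin pilot, $U=Y-bD$ satisfies

$$\Psi_1(b)=4E[U^2]-4E\big[E[U\mid S]^2\big].$$

Estimate $E[U^2]$ by a sample mean. Estimate the second expectation by the U-statistic with kernel $K\,1[S=S']UU'$. This kernel has a bounded conditional mean given one argument, and second moment $\lesssim K$. By Hoeffding's variance formula, the error is $\lesssim m^{-1/2}+\sqrt K/m$. Now apply Lemma A.2. Use the estimator zero instead when $m<4$ or when the resulting bound exceeds $c^{-2}$.

*Step 2: lower bound from compliance.* Let $Y(1)=Y(0)$ be a fair sign, independent of stratum and type. In every stratum, let compliers have share $c'$, and let always takers and never takers each have share $(1-c')/2$. Then $V^{\rm bal}=V^{\rm opt}=4/c'^2$.

Compare $c'=c/2$ with $c'=c/2+h$, where $h=\min\{c,m^{-1/2}\}/4$. The targets differ by at least $8h/c^3$. Given the past and $A_i$, the variable $2D_i-1$ is a sign with mean $(2A_i-1)c'$. Each participant therefore adds at most $h^2/(1-c^2/4)$ to the Kullback–Leibler divergence, for a total of at most $1/12$. Pinsker's inequality and Lemma A.1 give a lower bound $\gtrsim c^{-2}\min\{1,1/(c\sqrt m)\}$.

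*Step 3: lower bound from the strata.* In every stratum, let a share $c$ be compliers and the rest never takers, independently of outcomes. Let $Y(1)=Y(0)$ be a sign with mean $\epsilon\xi_s$, where the $\xi_s$ are independent fair signs under the prior. Then $V^{\rm bal}=V^{\rm opt}=4(1-\epsilon^2)/c^2$.

Compare $\epsilon=0$ with $\epsilon^2=\min\{1,\sqrt K/m\}/2$. Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence for the full data satisfies

$$
1+\chi^2=E\big(1+\epsilon^2\operatorname{avg}\xi_s\xi_s'\big)^m\le\exp\Big(\frac{m^2\epsilon^4}{2K}\Big)\le e^{1/8}.
$$

By (F2) and Lemma A.1, the error is $\gtrsim c^{-2}\min\{1,\sqrt K/m\}$. ∎

### A.4 Proofs of results related to Section 4

**Proof of Theorem 4.1.**

*Step 1: upper bound.* Halving $m$ changes $\rho$ by at most a constant factor. By Theorem 3.1 and Lemma A.2, it therefore suffices to estimate $\Psi_2(b)$, for each fixed $b$, with error $\lesssim\min\{c,\sqrt c\rho\}$ from a fair-coin pilot of size $m$. If $\rho>\sqrt c/640$, the estimator zero does this by (A-2). Assume from now on that $\rho\le\sqrt c/640$.

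We will choose $k$ and $L$ with $1/(L\sqrt k)\lesssim\rho$. From $4kL$ observations in arm $a$ of a stratum, form two independent copies $\hat\sigma_a,\hat\sigma_a'$ of the estimator in Lemma A.3. Set

$$W_s=(\hat\sigma_1-\hat\sigma_0)(\hat\sigma_1'-\hat\sigma_0').$$

Let $d_s$ and $\tau_s^2$ be the mean and variance of $\hat\sigma_1-\hat\sigma_0$. By Lemma A.3 and (A-2),

$$|d_s-(\sigma_1-\sigma_0)|\lesssim\rho,\qquad|d_s|\lesssim\sqrt c,\qquad\tau_s^2\lesssim36^L/k.$$

The statistic $W_s$ has mean $d_s^2$ and variance $\tau_s^4+2d_s^2\tau_s^2$. By Lemma A.4(a) with $j_1=j_0=4kL$, the estimator $\hat W$ has bias $\lesssim\sqrt c\rho$ and

$$
\operatorname{Var}\hat W\lesssim\frac1{Kq}\Big[\frac{36^{2L}}{k^2}+\frac{c\,36^L}k+(1-q)c^2\Big].\tag{A-3}
$$

It remains to make (A-3) $\lesssim c\rho^2$. There are two cases.

Suppose that $\lambda\ge64\ell$. Take $L=\lceil\ell/80\rceil$ and $k=\lfloor\lambda/(16L)\rfloor$. Then $L\asymp\ell$ and $k\asymp\lambda/\ell$, so $1/(L\sqrt k)\asymp\rho$. Also,

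$$36^L/k\lesssim K^{1/20}\ell^2\rho^2\lesssim\sqrt K\rho^2.$$

Lemma A.4(c) gives $q\ge1/2$ and $1-q\lesssim\lambda^{-2}\le\rho^2$. Hence (A-3) is $\lesssim\rho^4+c\rho^2\lesssim c\rho^2$.

Suppose that $\lambda<64\ell$. Then $M_0\ge1/64$, so $t/\ell\le8\rho\le1/80$. Take $k=1$ and $L=\lfloor\ell/(80t)\rfloor\ge1$, so that $1/L\lesssim\rho$. By (A-1), $\lambda\ge e^{-t}\ell$ and $8L\le\ell\le m$. Lemma A.4(b) gives

$$q\ge(e^{-t}/8)^{8L}\ge e^{-25tL}\ge K^{-25/80}.$$

Since $36^{2L}\le K^{8/80}$, (A-3) is $\lesssim K^{-1/2}\lesssim\ell^{-4}\lesssim\rho^4\le c\rho^2$.

*Step 2: priors for the lower bound.* Steps 2 and 3 of the previous proof also apply to $V^{\rm opt}$. It remains to prove the bound $c^{-2}\min\{c,\sqrt c\rho\}$. We may assume that $K$ exceeds a universal constant, since otherwise $\min\{c,\sqrt c\rho\}\lesssim m^{-1/2}$ and the bound is already known.

Set

$$n=\lceil8\ell/t\rceil,\qquad M=\min\{M_0,cn^2/16\}.$$

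By (A-1), $4\le n\le10\ell/t$, and so

$$
\sqrt{cM}/n=\min\{\sqrt{cM_0}/n,\ c/4\}\gtrsim\min\{\sqrt c\rho,\ c\}.\tag{A-4}
$$

Draw $x_1,\dots,x_K$ i.i.d. from one of the two distributions in Lemma A.5. In stratum $s$, let the type, $Y(1)$ and $Y(0)$ be independent. A share $c$ are compliers and the rest are never takers. The outcome $Y(1)$ is a fair sign. The outcome $Y(0)$ is a fair sign with probability $x_s$, and zero otherwise.

This distribution lies in $\mathcal Q_0$, with $\mu_1(s)=\mu_0(s)=0$, $\sigma_0^2(s)=x_s$ and $\sigma_1^2(s)=c+(1-c)x_s$. Therefore

$$
c^2V^{\rm opt}=\operatorname{avg}\big[2c+(4-2c)x_s-F(x_s)\big].
$$

The two prior means of this quantity differ by at least $\sqrt{cM}/(100n)$. Each summand varies by at most $4M+2\sqrt{cM}\le2n\sqrt{cM}$. Each prior standard deviation is thus at most $n\sqrt{cM/K}$.

*Step 3: indistinguishability.* First give the researcher the full data of $N\sim\text{Poisson}(m)$ participants. The strata are then independent. In stratum $s$, the numbers of participants with $Y(0)\ne0$ and with $Y(0)=0$ are sufficient for $x_s$. They are independent Poisson variables with means $\lambda x_s$ and $\lambda(1-x_s)$.

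Let $\mathcal L_x$ be their likelihood ratio relative to $\bar x=M/2$, and let $\zeta=\lambda/(\bar x(1-\bar x))$. Then

$$E_{\bar x}[\mathcal L_x\mathcal L_{x'}]=\exp\big(\zeta(x-\bar x)(x'-\bar x)\big).$$

Let $\mathcal L_\pm$ be the prior averages of $\mathcal L_x$. We obtain

$$
E_{\bar x}(\mathcal L_+-\mathcal L_-)^2=\sum_{j\ge0}\frac{\zeta^j}{j!}\big(E_+(x-\bar x)^j-E_-(x-\bar x)^j\big)^2\overset{(1)}\le4\sum_{j>n}\frac{(\lambda M)^j}{j!}\overset{(2)}\le4e^{-nt/2}\le4K^{-4}.
$$

Here (1) uses the matching moments and $\zeta(M/2)^2\le\lambda M$. Step (2) uses $j!\ge(j/e)^j$ and the following consequence of (A-1):

$$e\lambda M/n\le e^2te^{-t}/8\le\min\{1/2,e^{-t/2}\}.$$

Thus $\mathrm{TV}\le K^{-2}$ in each stratum and $\mathrm{TV}\le1/K$ overall.

Now keep the first $m$ participants when $N\ge m$, an event of probability at least $1/2$. This shows that $\mathrm{TV}\le2/K$ for the full data of $m$ participants. By (F2) and Lemma A.1,

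$$
c^2R(V^{\rm opt};\mathcal Q)\ge\frac{\sqrt{cM}}n\Big(\frac{1-2/K}{200}-\frac{n^2}{\sqrt K}\Big).
$$

Since $n\le10\log K$, the bracket exceeds $1/400$ for large $K$. The result follows from (A-4). ∎

**Proof of Theorem 4.2.** Write $\kappa=\kappa(c)$. In this regime $t\to\infty$ and $\rho=t/\ell\to0$. The claim is equivalent to

$$c^2R(V^{\rm opt};\mathcal Q_0)/\rho\to2B_*\kappa.$$

Fix $\epsilon\in(0,1)$.

*Step 1: $|\sigma_1(s)-\sigma_0(s)|\le\kappa$ on $\mathcal Q_0$.* Condition on $S=s$. Let $U'$ equal $U_0(1)$ on $C$ and the constant $\mu_0(s)$ outside $C$. Since $U_0(1)=U_0(0)$ outside $C$, we have $E(U_0(1)-U')^2\le\sigma_0^2$. Hence $\sigma_1\le\sigma_0+\sqrt{\operatorname{Var}U'}$.

Because $|U'|\le1$, its variance is at most one. If $c\le1/2$, let $z=|E[U'\mid C]|$. Then

$$
\operatorname{Var}U'\le c(1-z^2)+c(1-c)(1+z)^2\le4c(1-c),
$$

since the middle expression is nondecreasing in $z\in[0,1]$. Exchanging the arms completes the step.

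*Step 2: an approximating polynomial.* Fix an integer $r\ge1$. Let $L=\lfloor(1-\epsilon)/\rho\rfloor$ and $L'=\lceil L^{2/3}\rceil$. Let $p_n$ be the best approximation of $|v|$ of degree at most $n$, and let $w(v)=(1-v^2)^r$.

The function $(1-w(v))|v|$ has a Lipschitz derivative. By (P1), an even polynomial $\tilde p$ of degree at most $L$ approximates it within $O(L^{-2})$. The even polynomial $P=wp_L+\tilde p$ then satisfies

$$
\big||v|-P(v)\big|\le w(v)E_L(|\cdot|)+O(L^{-2}).
$$

Form the Boolean sum, a standard device in multivariate approximation:

$$
H(v_1,v_0)=P(v_1)p_{L'}(v_0)+p_{L'}(v_1)P(v_0)-p_{L'}(v_1)p_{L'}(v_0).
$$

It is even in each variable, with total degree at most $J\equiv L+L'+2r=(1+o(1))L$. For $v_1,v_0\in[0,1]$,

$$
\begin{aligned}
v_1v_0-H={}&(v_1-P(v_1))\,p_{L'}(v_0)+p_{L'}(v_1)\,(v_0-P(v_0))\\
&+(v_1-p_{L'}(v_1))(v_0-p_{L'}(v_0)).
\end{aligned}
$$

It follows that

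$$|v_1v_0-H|\le E_L(|\cdot|)\,[w(v_1)v_0+w(v_0)v_1]+O(L^{-4/3}).$$

On $[0,1]$ we have $vw(v)\le r^{-1/2}$. If $v_0\le v_1\le v_0+\kappa$, the bracket is therefore at most $\kappa+2r^{-1/2}$. The same holds with the indices exchanged. By Step 1, uniformly over $\mathcal Q_0$ and $s$,

$$
|\sigma_1\sigma_0-H(\sigma_1,\sigma_0)|\le\big(B_*(\kappa+2r^{-1/2})+o(1)\big)/L.\tag{A-5}
$$

*Step 3: upper bound.* On $\mathcal Q_0$,

$$c^2V^{\rm opt}=\Psi_1(0)+\operatorname{avg}(2\sigma_1\sigma_0-\sigma_1^2-\sigma_0^2).$$

As in Appendix A.3, we estimate $\Psi_1(0)$ with error $O(m^{-1/2}+\sqrt K/m)=o(\rho)$.

Next consider a monomial $\sigma_1^{2i_1}\sigma_0^{2i_0}$ of $2H-\sigma_1^2-\sigma_0^2$. The product of $(Y-Y')^2/2$ over $i_a$ disjoint pairs in each arm $a$ estimates it without bias and is at most $2^J$. Apply Lemma A.4 with $j_a\ge2i_a$ and $j_1+j_0=J$. For large $K$ we have $J\le\ell\le m$, so

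$$q\ge(e^{-t}/8)^J=K^{-1+\epsilon+o(1)}.$$

By (P2), the absolute coefficients of $H$ sum to at most $e^{O(L)}$. This is $K^{o(1)}$ because $t\to\infty$. Summing over monomials gives an unbiased estimator of $\operatorname{avg}(2H-\sigma_1^2-\sigma_0^2)$ with standard deviation at most $K^{-\epsilon/2+o(1)}=o(\rho)$. By (A-5),

$$\limsup\ c^2R(V^{\rm opt};\mathcal Q_0)/\rho\le\frac{2B_*(\kappa+2r^{-1/2})}{1-\epsilon}.$$

Now let $r\to\infty$ and $\epsilon\to0$.

*Step 4: a least favorable family.* Let $\gamma=(1-2c)_+$, so that $\kappa^2=1-\gamma^2$. For $\mu\in[-1,1]$, consider a stratum in which a share $c$ are compliers and the rest are never takers, independently of outcomes. Let $Y(0)$ and $Y(1)$ be signs with means $\mu$ and $(\gamma-1+c)\mu/c$. The second mean lies in $[-1,1]$. The observed outcome then has mean $\mu$ in arm 0 and $\gamma\mu$ in arm 1.

Group the strata into pairs, and give the members of pair $i$ the parameters $\mu^{(i)}$ and $-\mu^{(i)}$. A leftover stratum has parameter zero. Then $\beta=0$, so $Q\in\mathcal Q_0$. A stratum's contribution to $Kc^2V^{\rm opt}$ is an even quadratic polynomial in $\mu$ plus $2f(\mu)$, where

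$$
f(\mu)=\sqrt{(1-\mu^2)(1-\gamma^2\mu^2)}=|v|\,a(v),\qquad v^2=1-\mu^2,\qquad a(v)=\sqrt{\kappa^2+\gamma^2v^2}.
$$

Now let $L=\lceil(1+\epsilon)/\rho\rceil$. The best approximation of $f$ is even in $\mu$, so it is a polynomial $P_f(v)$ of degree at most $L$. Since $a\ge\kappa$, the function $P_f/a$ approximates $|v|$ within $E_L(f)/\kappa$.

The function $1/a$ is smooth. By (P1), a polynomial of degree at most $\sqrt L$ approximates it within $O(L^{-2})$. As $|P_f|\le2$, it follows that

$$E_{L+\lfloor\sqrt L\rfloor}(|\cdot|)\le E_L(f)/\kappa+O(L^{-2}).$$

Hence $E_L(f)\ge(\kappa B_*-o(1))/L$.

*Step 5: lower bound.* Draw the $\mu^{(i)}$ i.i.d. from the measures $\nu_\pm$ that (P3) provides for $f$ and $L$. The prior means of $c^2V^{\rm opt}$ differ by $(4-o(1))E_L(f)$, and the prior standard deviations are $O(K^{-1/2})$.

Each participant's factor in (F1) is affine in the parameter of that participant's pair. The two marginal distributions therefore coincide on the event that no pair contains more than $L$ participants. By (A-1), $\lambda/L\le te^{1-t}$. The complementary event thus has probability at most

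$$
K\binom mL\Big(\frac2K\Big)^L\le K\Big(\frac{2e\lambda}L\Big)^L\le K\big(2e^2te^{-t}\big)^L=K^{-\epsilon+o(1)}.
$$

Lemma A.1 gives

$$\liminf\ c^2R(V^{\rm opt};\mathcal Q_0)/\rho\ge\frac{2B_*\kappa}{1+\epsilon}.$$

Letting $\epsilon\to0$ completes the proof. ∎

### A.5 Proofs of results related to Section 5

**Proof of Theorem 5.1.**

*Step 1: sufficiency.* If $G=0$, then $\Psi_3(\beta)=0$. If $G\ge\varepsilon$, then

$$\Psi_3(\beta)\ge\Psi_2(\beta)^2\ge(c^2\varepsilon/4)^2,$$

by Jensen's inequality and $|\sigma_1^2-\sigma_0^2|\ge(\sigma_1-\sigma_0)^2$.

Each of the three monomials in $\Psi_3(b)$ has a bounded unbiased estimator based on four observations from a stratum. Lemma A.4 with $j=4$ gives an unbiased estimator of $\Psi_3(b)$ with variance $\lesssim1/K+K^3/m^4$. Compute it on the second half of the pilot, at the estimate $\hat\beta$ from Lemma A.2. If $m/K^{3/4}\to\infty$, the result is uniformly consistent for $\Psi_3(\beta)$. The test that rejects when it exceeds $(c^2\varepsilon/4)^2/2$ then has vanishing errors.

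*Step 2: necessity.* Group the strata into pairs. In every stratum, a share $c$ are compliers, and the rest are never takers with outcomes zero. For pair $i$ and arm $a$, draw $T_{ia}\in\{0,1\}$ and an independent fair sign $\xi_{ia}$. A complier's $Y(a)$ is a sign with mean $T_{ia}\xi_{ia}$ in the first stratum of the pair and $-T_{ia}\xi_{ia}$ in the second. All outcomes in a leftover stratum are zero. Then $Q\in\mathcal Q_0$, and $\sigma_a^2=c-c^2T_{ia}$ in pair $i$.

Let the $T_{i0}$ be independent fair coins. The null prior sets $T_{i1}=T_{i0}$, so that $G=0$. The alternative prior sets $T_{i1}=1-T_{i0}$, so that

$$
G=\frac{2\lfloor K/2\rfloor}K\cdot\frac{(1-\sqrt{1-c})^2}c\ge\frac23\cdot\frac c4=\frac c6.
$$

By (F1), the likelihood of pair $i$ has the form $\mathcal L_1(T_{i1}\xi_{i1})\,\mathcal L_0(T_{i0}\xi_{i0})$. If the pair has at most three participants, some arm $a$ has at most one. Then $\mathcal L_a$ is affine, and its average over $\xi_{ia}$ does not depend on $T_{ia}$. The other arm's $T$ is a fair coin under both priors.

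The marginal distributions therefore coincide on the event $\mathcal E$ that no pair has four or more participants. It follows that $e(\varepsilon)\ge P(\mathcal E)$.

If $m=o(K^{3/4})$, then $1-P(\mathcal E)\le K(2m/K)^4\to0$. Suppose instead that $m\le m'\equiv\lceil\Lambda K^{3/4}\rceil$ along a subsequence, for some constant $\Lambda$. Comparison with a sample of size $\text{Poisson}(2m')$ gives

$$
P(\mathcal E)\ge\big(1-(4m'/K)^4/24\big)^K-P(\text{Poisson}(2m')<m').
$$

The right-hand side stays bounded away from zero for large $K$. ∎

**Proof of Theorem 5.2.** Use the alternative prior from the previous proof. In a pair with no pilot participant, $\sigma_1^2$ and $\sigma_0^2$ have the same posterior mean. The propensity $1/2$ therefore minimizes the posterior mean of that pair's contribution to (2.1).

At most $2m$ strata belong to pairs with a pilot participant. In each of them, any propensity improves on $1/2$ by at most $(1-\sqrt{1-c})^2/(cK)\le1/K$. A leftover stratum contributes nothing. Hence the prior average of $E_Q[V(\hat\pi_A)]-V^{\rm bal}$ is at least $-2m/K$, and some $Q$ in the support of the prior has the stated property. ∎

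## References

Bernstein, S. (1914). Sur la meilleure approximation de $|x|$ par des polynomes de degrés donnés. *Acta Mathematica* 37.

Bugni, F. A. and M. Gao (2023). Inference under covariate-adaptive randomization with imperfect compliance. *Journal of Econometrics* 237. arXiv:2102.03937.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39.

Cai, Y. and A. Rafi (2024). On the performance of the Neyman allocation with small pilots. *Journal of Econometrics* 242. arXiv:2206.04643.

Canonne, C. L., I. Diakonikolas, D. M. Kane and A. Stewart (2018). Testing conditional independence of discrete distributions. *STOC*.

Carpentier, A. and R. Munos (2012). Minimax number of strata for online stratified sampling given noisy samples. arXiv:1205.4095.

DeVore, R. A. and G. G. Lorentz (1993). *Constructive Approximation*. Springer.

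Hahn, J., K. Hirano and D. Karlan (2011). Adaptive experimental design using the propensity score. *Journal of Business & Economic Statistics* 29.

Han, Y., J. Jiao and T. Weissman (2016). Minimax rate-optimal estimation of divergences between discrete distributions. arXiv:1605.09124.

Jiao, J., K. Venkat, Y. Han and T. Weissman (2015). Minimax estimation of functionals of discrete distributions. *IEEE Transactions on Information Theory* 61.

Joag-Dev, K. and F. Proschan (1983). Negative association of random variables with applications. *Annals of Statistics* 11.

Kong, W. and G. Valiant (2018). Estimating learnability in the sublinear data regime. *NeurIPS*.

Kong, W., G. Valiant and E. Brunskill (2020). Sublinear optimal policy value estimation in contextual bandits. *AISTATS*.

Lepski, O., A. Nemirovski and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113.

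Oprescu, M., B. M. Cho and N. Kallus (2025). Efficient adaptive experimentation with noncompliance. arXiv:2505.17468.

Paninski, L. (2008). A coincidence-based test for uniformity given very sparsely sampled discrete data. *IEEE Transactions on Information Theory* 54.

Tabord-Meehan, M. (2023). Stratification trees for adaptive randomisation in randomised controlled trials. *Review of Economic Studies* 90.

Varga, R. S. and A. J. Carpenter (1985). On the Bernstein conjecture in approximation theory. *Constructive Approximation* 1.

Vinayak, R. K., W. Kong, G. Valiant and S. Kakade (2019). Maximum likelihood estimation for learning populations of parameters. *ICML*.

Wu, Y. and P. Yang (2016). Minimax rates of entropy estimation on large alphabets via best polynomial approximation. *IEEE Transactions on Information Theory* 62.

Yamin, J. C. (2026). When and how to pilot: Design rules for two-wave experiments. arXiv:2607.16982.

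Zeng, Z., S. Balakrishnan, Y. Han and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
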